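# Time-Varying Distributed Optimization under Independent Brownian Noise: Two-Sided Error Bounds for Fixed-Time Protocols and a Cubic Threshold for Statistical Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time protocols for distributed optimization couple the agents through sublinear and superlinear powers of their relative states. This paper determines the order of their tracking error under Brownian disturbances. We assume a connected graph with symmetric weights, independent noises of equal intensity, strongly monotone Lipschitz local feedback, and a coupling whose local exponent lies between $p>0$ and $q$. For $q<3$, we give a formula for the worst-case ultimate mean-square tracking error in terms of statistical linearization, a deterministic self-consistent linear network. The formula is correct up to a factor depending only on $p$, $q$ and the local condition number. For every $q>3$, statistical linearization can misjudge the stationary consensus error by an arbitrarily large factor in either direction. Its accuracy at $q=3$ remains open. Using the recently proved Kannan–Lovász–Simonovits inequality, we also show that the formula holds for all $q$ when the true stationary edge variances are used. Finally, for identical isotropic quadratic costs with exact prediction, a linear protocol of the same power has no larger covariance and no smaller spectral gap, and it gains at most a bounded factor.

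## I. Introduction

In time-varying distributed optimization, a network of agents must follow the minimizer of a sum of private, changing costs. Continuous-time protocols for this task usually combine a local gradient, a prediction term and a nonlinear consensus term [3], [4]. A standard consensus term is

$$\phi(y)=\alpha_1\,\mathrm{sig}^p(y)+\alpha_2\,\mathrm{sig}^q(y)+\alpha_3y,\qquad 0<p<1<q, \tag{1}$$

where $\mathrm{sig}^r(y)=\mathrm{sign}(y)|y|^r$. Without disturbances, it produces agreement in a fixed time [4], [5].

Li and Huang [1] introduced the version of this problem in which the agents obey stochastic differential equations, and later treated zeroth-order information [2]. They use (1) and derive upper bounds by Lyapunov arguments. An upper bound leaves the main design questions unanswered. It does not tell how large the error really is on a given network, or whether the nonlinear terms still help once noise is present.

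For linear protocols, the noise-induced error is an explicit function of the Laplacian spectrum [6], [7]. For nonlinear systems, the customary substitute is statistical linearization [8]. It replaces each nonlinearity by its mean slope under a Gaussian input whose variance is determined self-consistently. Its accuracy in large systems has been examined by simulation [9], but we know of no guarantee that is uniform over networks.

The closest rigorous results concern random surfaces, which are the stationary laws of noisy consensus protocols. The Brascamp–Lieb inequality [10] handles uniformly convex potentials. Magazinov and Peled [11] and Dario [12] obtained height variances of the correct order for degenerate convex potentials on tori. Sellke [13] proved localization for monotone potentials on a class of transient graphs. These works do not give two-sided estimates on arbitrary weighted graphs, and they do not treat time-varying forcing.

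This paper makes four contributions, for symmetric weights, independent noises of equal intensity, and couplings in the class of Definition 2.1.

1. We prove a dimension-free variance inequality that survives every linear perturbation of the cost (Theorem 3.1).
2. We determine the worst-case ultimate tracking error up to a graph-independent factor, for strongly monotone Lipschitz local feedback (Theorem 4.1). For $q<3$ the formula is computed from statistical linearization.
3. For identical isotropic quadratic costs with exact prediction, we compare the nonlinear protocol with a linear one of equal power (Theorem 4.2).
4. We show that statistical linearization fails on suitable weighted graphs for every $q>3$ (Theorem 4.3).

Section II collects preliminaries. Section III studies a single gradient system, and Section IV applies the results to networks. Section V works out examples, and Section VI concludes.

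## II. Preliminaries

### A. Graph theory and notations

The graph $\mathcal G$ has $N\ge2$ nodes, is connected, and has symmetric weights $a_{ij}\ge0$. A strongly connected detail-balanced digraph yields such weights after the rescaling used in [1]. For symmetric weights $w$, we write $L_w$ for the Laplacian and $\lambda_2[L_w]$ for its second smallest eigenvalue. Scalar functions act on vectors componentwise, and $Z$ is a standard normal variable.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $q$. We write $A\asymp B$ if $cB\le A\le CB$, in the positive semidefinite order for matrices.

### B. Basic knowledge

**Definition 2.1.** Let $0<p\le1\le q<\infty$. A continuous odd function $\phi$ is *admissible* if it is positive and $C^1$ on $(0,\infty)$ and
$$p\le y\phi'(y)/\phi(y)\le q\qquad(y>0).$$
Its *gain* is $g(y)=\phi(y)/y$ and its *potential* is $V(y)=\int_0^y\phi$.

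Every nonzero function (1) with nonnegative coefficients is admissible. The definition gives $pg\le\phi'\le qg$ and

$$t^{p-1}\le g(ty)/g(y)\le t^{q-1}\qquad(t\ge1,\ y>0). \tag{2}$$

Marginals and conditionals of log-concave densities are log-concave. A log-concave density $\rho$ on $\mathbb R$ with mean $m$ and standard deviation $s$ satisfies, with universal constants [14, Sec. 5],

$$\rho(y)\le Cs^{-1}e^{-c|y-m|/s}\ \text{ for all }y,\qquad \rho(y)\ge cs^{-1}\ \text{ for }|y-m|\le cs. \tag{3}$$

**Lemma 2.1.** Let $Y$ have such a density and put $\lambda=\mathbb E|Y|$.

1. For every $r\ge0$, $\mathbb E|Y|^r\le C_r\lambda^r$, and $\rho\le C_r\lambda^{-1}(s/\lambda)^r$ on $[-\lambda/2,\lambda/2]$.
2. For admissible $\phi$, $\mathbb E\phi'(Y)\asymp g(\lambda)$.
3. For $0<\tau\le s$ and $f\in C_c^1(\mathbb R)$,
$$\mathbb E|f(Y)|\le2\,\mathbb E\big[|f(Y)|1_{|Y|>c\tau}\big]+C\tau\,\mathbb E|f'(Y)|.$$

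*Proof.* 1) By (3), $s\le C\lambda$, and clearly $|m|\le\lambda\le|m|+s$. The moment bound follows from (3), and so does the density bound when $s\ge\lambda/4$. If $s<\lambda/4$, then $|y-m|\ge\lambda/4$ on the interval, and the exponential in (3) dominates every power.

2) By (2), $\phi'(Y)/g(\lambda)\le q[(|Y|/\lambda)^{p-1}+(|Y|/\lambda)^{q-1}]$. This has bounded expectation by part 1, since $p>0$. Conversely, $c\le|Y|/\lambda\le4$ with probability at least $1/2$.

3) By (3), there is a point $z$ with $\rho(z)\ge c/s$ and $|f(z)|\le C\mathbb E|f(Y)|$. Between $z$ and any $y$, the density is at least $\min\{\rho(y),\rho(z)\}\ge c\rho(y)$. Hence
$$\rho(y)|f(y)|\le Cs^{-1}\mathbb E|f(Y)|+C\mathbb E|f'(Y)|.$$
Integrate over $|y|\le c\tau$ with $c$ small. ∎

In the next two lemmas, $X$ is a log-concave random vector in any dimension and the constants are universal.

**Lemma 2.2** (Paouris' inequality [15])**.** For every $j\ge1$,
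$$(\mathbb E\|X\|^j)^{1/j}\le C_0\Big(\mathbb E\|X\|+\sup_{\|\theta\|=1}(\mathbb E|\langle\theta,X\rangle|^j)^{1/j}\Big).$$

**Lemma 2.3** (Kannan–Lovász–Simonovits inequality [16, Thm. 1.1])**.** For locally Lipschitz $f$,
$$\operatorname{Var}f(X)\le C\,\|\operatorname{Cov}X\|\,\mathbb E\|\nabla f(X)\|^2.$$

Lemma 2.3 was proved only recently. We use it only when $q\ge3$ and for the lower bound on the spectral gap in Theorem 4.2.

### C. Stability

Consider $dX=-D(t,X)\,dt+\sigma\,dB$, where $D$ is deterministic, continuous and $k$-strongly monotone in $X$, and $D(t,0)$ is bounded. This equation has a unique strong solution with bounded second moments [17, Ch. 3]. Two solutions driven by the same noise approach each other at rate $e^{-kt}$. If $D=\nabla H$, the law and the second moments converge to those of the density proportional to $e^{-2H/\sigma^2}$. Initial states are deterministic unless stated otherwise.

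**Lemma 2.4.** $\operatorname{Var}\|X_t\|\le\sigma^2/(2k)$ for all $t$.

*Proof.* Adding $\int\beta$ to $B$ changes $X_t$ by at most $\sigma\int_0^te^{-k(t-s)}\|\beta_s\|ds\le\sigma(2k)^{-1/2}\|\beta\|_{L^2}$. Apply the Gaussian Poincaré inequality. ∎

## III. Centralized Optimization Problem

We first regard the whole network as one agent.

**Problem 1.** Let finitely many nonzero vectors $v_e$ span $\mathbb R^d$, and let $\phi_e$ be admissible couplings with gains $g_e$ and potentials $V_e$. Put
$$y_e=\langle v_e,x\rangle,\qquad H(x)=\sum_eV_e(y_e),\qquad H_b(x)=H(x)-\langle b,x\rangle.$$
For a continuous deterministic signal $b_t$, estimate $\mathbb E\|X_t\|^2$, where

$$dX_t=-\nabla H_{b_t}(X_t)\,dt+\sqrt2\,dB_t. \tag{4}$$

Let $\pi_b\propto e^{-H_b}$, with expectation $\mathbb E_b$.

**Theorem 3.1.** Fix $b$ and put $w_e=\mathbb E_b\phi_e'(y_e)$ and $J=\sum_ew_ev_ev_e^T$. For all Lipschitz functions $\psi_e$,

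$$\operatorname{Var}_b\Big(\sum_e\psi_e(y_e)\Big)\le C\sum_e\frac{\operatorname{Lip}(\psi_e)^2}{w_e}. \tag{5}$$

Moreover, $J^{-1}\preceq\operatorname{Cov}_b(x)\preceq CJ^{-1}$.

*Proof.* We omit the subscript $b$ from expectations. The statement is invariant under linear changes of $x$ and rescalings of the $y_e$. We may therefore assume $J=I$ and $\|v_e\|=1$.

Integration by parts gives $\mathbb E[(x-\mathbb Ex)\nabla H_b^T]=I$ and $\mathbb E[\nabla H_b\nabla H_b^T]=J$. The Cauchy–Schwarz inequality then gives the Cramér–Rao bound $\operatorname{Cov}(x)\succeq I$.

Let $K<\infty$ be the best constant in (5) for this particular measure. Since $\langle\theta,x\rangle=\sum_ew_e\langle\theta,v_e\rangle y_e$, we have

$$\operatorname{Cov}(x)\preceq KI. \tag{6}$$

It remains to prove $K\le C$.

*Step 1: duality.* Let $\mathcal A=\Delta-\langle\nabla H_b,\nabla\rangle$ and $\partial_e=\langle v_e,\nabla\rangle$. Each $\phi_e$ is locally absolutely continuous, so Bochner's formula holds for $f\in C_c^\infty$:

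$$\mathbb E(\mathcal Af)^2=\mathbb E\|\nabla^2f\|_F^2+\sum_e\mathbb E\big[\phi_e'(y_e)(\partial_ef)^2\big]. \tag{7}$$

The functions $\mathcal Af$ are dense among the mean-zero functions in $L^2(\pi_b)$. Indeed, if $h$ is orthogonal to all of them, then $U=he^{-H_b}$ solves $\Delta U=-\operatorname{div}(U\nabla H_b)$, so $h\in H^1_{\rm loc}$. Testing with $\chi^2h$ for a cutoff $\chi$ gives $\mathbb E\chi^2\|\nabla h\|^2\le4\mathbb Eh^2\|\nabla\chi\|^2$. Hence $h$ is constant.

We also have $\operatorname{Cov}(\sum_e\psi_e(y_e),\mathcal Af)=-\sum_e\mathbb E[\psi_e'(y_e)\partial_ef]$. By Cauchy–Schwarz and density, $K\le K'$ whenever

$$\sum_ew_e(\mathbb E|\partial_ef|)^2\le K'\,\mathbb E(\mathcal Af)^2\qquad\text{for all }f\in C_c^\infty. \tag{8}$$

Put $\lambda_e=\mathbb E|y_e|$. By (2) and Lemma 2.1,

$$\Gamma_e:=\frac{w_e}{\phi_e'(y_e)}\le C\Big[\Big(\frac{\lambda_e}{|y_e|}\Big)^{q-1}+\Big(\frac{|y_e|}{\lambda_e}\Big)^{1-p}\Big]. \tag{9}$$

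*Step 2: the case $q<3$.* Fix $e$ and condition on the line through $x$ parallel to $v_e$. Let $s$ be the conditional standard deviation of $y_e$, and put $\tau=\min\{s,1\}$. The Cramér–Rao bound on each line gives $\mathbb Es^{-2}\le\mathbb E(\partial_eH_b)^2=1$. Thus $\mathbb E\tau^{-2}\le2$.

Apply Lemma 2.1(3) to $\partial_ef$ on each line, average, and use Cauchy–Schwarz:

$$w_e(\mathbb E|\partial_ef|)^2\le C\,\mathbb E[\Gamma_e1_{|y_e|>c\tau}]\;\mathbb E[\phi_e'(y_e)(\partial_ef)^2]+Cw_e\,\mathbb E\|\nabla^2f\,v_e\|^2. \tag{10}$$

By (9), the event $|y_e|>\lambda_e/2$ contributes at most $C$ to the first expectation. By Hölder's inequality, the rest is at most
$$C\lambda_e^{q-1}(\mathbb E\tau^{-2})^{\frac{q-1}2}\,\mathbb P(|y_e|\le\lambda_e/2)^{\frac{3-q}2}\le C(\operatorname{Var}y_e)^{\frac{q-1}2}\le CK^{\frac{q-1}2}.$$
Here we used Lemma 2.1(1) with $r=2(q-1)/(3-q)$, and then (6).

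Now sum (10) over $e$. Since $J=I$, we have $\sum_ew_e\|\nabla^2f\,v_e\|^2=\|\nabla^2f\|_F^2$. So (7) and (8) give $K\le C(1+K^{(q-1)/2})$. As $(q-1)/2<1$, it follows that $K\le C$.

*Step 3: the case $q\ge3$.* For $0<\eta\le1/2$, Lemma 2.1(1) and (9) give
$$\mathbb P(|y_e|\le\eta\lambda_e)\le C\eta,\qquad\mathbb E[\Gamma_e1_{|y_e|>\eta\lambda_e}]\le C\eta^{1-q}.$$
Splitting $\mathbb E|\partial_ef|$ accordingly and using (7),
$$\sum_ew_e(\mathbb E|\partial_ef|)^2\le C\eta^{1-q}\,\mathbb E(\mathcal Af)^2+C\eta\,\mathbb E\|\nabla f\|^2.$$
Lemma 2.3 and (6) give $\operatorname{Var}f\le CK\,\mathbb E\|\nabla f\|^2$. Since $\mathbb E\|\nabla f\|^2=-\operatorname{Cov}(f,\mathcal Af)$, this implies $\mathbb E\|\nabla f\|^2\le CK\,\mathbb E(\mathcal Af)^2$. Hence $K\le C\eta^{1-q}+C\eta K$, and a small fixed $\eta$ finishes the proof. ∎

**Remark 3.1.** For $q<2$, the function $1/\phi_e'$ is integrable and (5) also follows from the Brascamp–Lieb inequality [10]. For larger $q$ that route is closed. The duality in Step 1 is the classical $L^2$ method [18]. A dynamical version of the idea that noise moves an edge out of the region where $\phi_e'$ degenerates appears in [12].

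The *statistical linearization* of $\pi_0$ is the solution $(\ell_e)$ of

$$\hat w_e=\mathbb E\phi_e'(\ell_eZ),\qquad\hat J=\sum_e\hat w_ev_ev_e^T,\qquad\ell_e^2=v_e^T\hat J^{-1}v_e. \tag{11}$$

**Lemma 3.1.** System (11) has exactly one positive solution. If $H$ is a combination of fixed terms with varying nonnegative coefficients, then $\hat J$ is continuous in these coefficients as long as the vectors present span $\mathbb R^d$.

*Proof.* We use the known convexity of Gaussian variational approximation [19]. Let $\mathbf Z$ be standard normal in $\mathbb R^d$. On positive definite matrices, $S\mapsto\mathbb EH(S\mathbf Z)-\log\det S$ is strictly convex and tends to infinity at the boundary and at infinity.

By Gaussian integration by parts, its gradient is $\frac12(\hat JS+S\hat J)-S^{-1}$, where $\hat J$ is formed with $\ell_e=\|Sv_e\|$. The gradient vanishes exactly when $\hat J=S^{-2}$, because the Lyapunov equation has a unique solution. So solutions of (11) correspond to the unique minimizer. Continuity follows because minimizers of pointwise convergent convex functions converge to the unique minimizer of the limit. ∎

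From now on, $\Sigma=\operatorname{Cov}_0(x)$ and $s_e^2=v_e^T\Sigma v_e$.

**Theorem 3.2.** If $q<3$, then $s_e\asymp\ell_e$ for all $e$, and $\Sigma\asymp\hat J^{-1}$.

*Proof.* The measure $\pi_0$ is even, so $\mathbb E_0|y_e|\asymp s_e$. Lemma 2.1 gives $w_e\asymp g_e(s_e)$ and $\hat w_e\asymp g_e(\ell_e)$.

Let $D=\max_e|\log(w_e/\hat w_e)|$, so that $e^{-D}\hat J\preceq J\preceq e^D\hat J$. Theorem 3.1 gives $|\log(s_e/\ell_e)|\le C+D/2$. Then (2) gives
$$D\le C+\tfrac12\max\{1-p,\,q-1\}\,D.$$
The coefficient of $D$ on the right is less than one, so $D\le C$. ∎

**Remark 3.2.** For pure powers, (11) is the equation of Lewis weights. The contraction just used is that of Cohen and Peng [20].

We next measure the response to $b$. With $m_e=\langle v_e,m\rangle$, define

$$Q(m)=\sum_eg_e(s_e+|m_e|)\,m_e^2,\qquad\varrho(\zeta)=\max\{\|m\|:Q(m)\le\zeta\|m\|\}. \tag{12}$$

By (2), $Q(tm)\ge t^{1+p}Q(m)$ for $t\ge1$. Therefore

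$$\varrho(\zeta)\le\varrho(t\zeta)\le t^{1/p}\varrho(\zeta)\qquad(t\ge1). \tag{13}$$

In particular, changing $Q$ by a bounded factor changes $\varrho$ by a bounded factor.

**Lemma 3.2.** Let $\Lambda(b)=\log\mathbb E_0e^{\langle b,x\rangle}$ and $\zeta>0$.

1. If $\|b\|\le\zeta$, then $\Lambda(b)\le C\zeta\varrho(\zeta)$.
2. There is $b$ with $\|b\|=\zeta$ and $\|\mathbb E_bx\|\ge c\varrho(\zeta)$.

*Proof.* Convexity gives $\Lambda(b)\le\langle b,\mathbb E_bx\rangle$.

1) Follow the measures $\pi_{rb}$ for $0\le r\le1$. Let $m_e(r)$, $\lambda_e(r)$ and $w_e(r)$ be the expectations of $y_e$, $|y_e|$ and $\phi_e'(y_e)$. A derivative in $r$ is a covariance with $\langle b,x\rangle$. Taking $\psi_e(y)=w_e(\dot m_ey+\dot\lambda_e|y|)$ in (5), we get
$$A:=\sum_ew_e(\dot m_e^2+\dot\lambda_e^2)=\operatorname{Cov}_{rb}\Big(\sum_e\psi_e(y_e),\langle b,x\rangle\Big)\le\big(CA\operatorname{Var}_{rb}\langle b,x\rangle\big)^{1/2}.$$
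Hence $\int_0^1A\,dr\le C\langle b,\mathbb E_bx\rangle$.

Fix $e$ and put $\mu=|m_e(1)|$. The planar curve $(m_e,\lambda_e)$ starts at $(0,\lambda_e(0))$, where $\lambda_e(0)\asymp s_e$, and it ends with $\lambda_e(1)\ge\mu$. It contains an arc of length at least $\mu/4$ on which $\lambda_e\asymp s_e+\mu$:

- If $\mu\le2\lambda_e(0)$, follow the curve until it leaves the disc of radius $\mu/4$ about its start.
- Otherwise, take an arc on which $\lambda_e$ crosses $[\mu/2,\mu]$.

On this arc $w_e\asymp g_e(s_e+\mu)$. Cauchy–Schwarz gives $\int_0^1w_e(\dot m_e^2+\dot\lambda_e^2)\,dr\ge c\,g_e(s_e+\mu)\mu^2$.

Summing over $e$ yields $Q(\mathbb E_bx)\le C\zeta\|\mathbb E_bx\|$. By (13), $\|\mathbb E_bx\|\le C\varrho(\zeta)$, which proves the claim.

2) We use a shift argument of Mermin–Wagner type. By symmetry, Lemma 2.1(2) and (2), every $m\in\mathbb R^d$ satisfies
$$\mathbb E_0[H(x+m)-H(x)]\le C\sum_e\int_0^{|m_e|}(|m_e|-r)\,g_e(s_e+r)\,dr\le C_1Q(m).$$
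Translating the integration variable by $m$ and applying Jensen's inequality gives $\Lambda(b)\ge\langle b,m\rangle-C_1Q(m)$.

Choose $m$ attaining $\varrho(\zeta/2C_1)$ and put $b=\zeta m/\|m\|$. Then $\zeta\|\mathbb E_bx\|\ge\Lambda(b)\ge\zeta\|m\|/2$, and (13) concludes. ∎

**Assumption 3.1.** The vectors $v_e$ include an orthonormal basis whose couplings are $\phi_e(y)=ky$, with $k>0$.

Under this assumption, $H$ is $k$-strongly convex and $\varrho(\zeta)\le\zeta/k$.

**Theorem 3.3.** Let Assumption 3.1 hold. Let $E(\zeta)$ be the supremum of $\limsup_{t\to\infty}\mathbb E\|X_t\|^2$ in (4) over continuous deterministic signals with $\|b_t\|\le\zeta$. Then
$$c\big(\operatorname{tr}\Sigma+\varrho(\zeta)^2\big)\le E(\zeta)\le C\big(\operatorname{tr}\Sigma+\varrho(\zeta)^2+1/k\big).$$
The lower bound holds already for the supremum over constant signals.

*Proof.* The case $\zeta=0$ is immediate. The lower bound follows by taking $b=0$ and then the vector of Lemma 3.2(2).

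For the upper bound, put
$$S=\sqrt{\operatorname{tr}\Sigma},\qquad R=\limsup_{t\to\infty}\mathbb E\|X_t\|<\infty,\qquad W=R+S+2k^{-1/2}.$$
By Lemma 2.4 it suffices to bound $R$.

*Step 1: relative entropy.* We use coupling by change of measure [21]. Let $T=W/\zeta$ and let $t_0$ be large. Draw $Y_{t_0}\sim\pi_0$ independently. By Lemma 2.4, $\mathbb E\|X_{t_0}-Y_{t_0}\|^2\le W^2$. On $[t_0,t_0+T)$ let
$$dY=(-\nabla H(Y)+b_t+\xi_t)\,dt+\sqrt2\,dB,\qquad\xi_t=\frac{X_t-Y_t}{t_0+T-t}.$$
Monotonicity of $\nabla H$ gives $\|\xi_t\|\le\|X_{t_0}-Y_{t_0}\|/T$. In particular, $Y_{t_0+T}=X_{t_0+T}$.

Given the states at time $t_0$, the drift $b+\xi$ is bounded, and Girsanov's theorem removes it. Under the new measure, $Y$ is stationary with law $\pi_0$. Therefore

$$\mathrm{KL}\big(\operatorname{Law}X_{t_0+T}\,\big\|\,\pi_0\big)\le\frac14\,\mathbb E\int_{t_0}^{t_0+T}\|b_t+\xi_t\|^2dt\le\frac T4\Big(\zeta+\frac WT\Big)^2=\zeta W. \tag{14}$$

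*Step 2: exponential moments.* Let $\omega>0$ and $\omega'=4C_0\omega$. For unit $\theta$ and integer $j\ge1$, Lemma 3.2(1) and (13) give
$$\mathbb E_0|\langle\theta,x\rangle|^j\le2\,j!\,(\omega')^{-j}e^{C\omega\varrho(\omega)}.$$
Insert this into Lemma 2.2 and sum the exponential series:

$$\mathbb E_0e^{\omega\|x\|}\le e^{2C_0\omega S}+2e^{C\omega\varrho(\omega)}. \tag{15}$$

*Step 3: conclusion.* The entropy inequality states that
$$\omega\,\mathbb E\|X_t\|\le\mathrm{KL}(\operatorname{Law}X_t\,\|\,\pi_0)+\log\mathbb E_0e^{\omega\|x\|}.$$
Take $\omega=\max\{2\zeta,\sqrt k\}$, so that $\varrho(\omega)\le C\varrho(\zeta)+k^{-1/2}$. Then (14) and (15) give
$$R\le W/2+C\big(S+\varrho(\zeta)+k^{-1/2}\big).$$
Since $W=R+S+2k^{-1/2}$, the term $R/2$ can be absorbed on the left. ∎

## IV. Distributed Optimization Problem

**Problem 2.** Agent $i$ has a cost $f_i(t,\cdot)$ on $\mathbb R^n$ and obeys
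$$dx_i=u_i\,dt+\sigma\,dB_i,$$
where $\sigma>0$ and the $B_i$ are independent standard Brownian motions. The agents are to track $x_t^*=\arg\min_x\sum_if_i(t,x)$.

We study the protocols

$$u_i=-\sum_ja_{ij}\phi(x_i-x_j)-h_i(t,x_i),\qquad h_i=\gamma\nabla f_i+r_i, \tag{16}$$

where $\phi$ is admissible, $\gamma>0$, and $r_i(t,x)$ is a prediction term, possibly zero.

**Assumption 4.1.** The trajectory $x^*$ is unique and $C^1$. Each $h_i$ is deterministic and continuous, and is $k$-strongly monotone and $\kappa k$-Lipschitz in $x$, where $k>0$ and $\kappa\ge1$. The residuals $b_i(t)=-h_i(t,x_t^*)-\dot x_t^*$ and their average $\bar b(t)$ satisfy
$$\sum_i\|b_i-\bar b\|^2\le\zeta^2,\qquad N\|\bar b\|^2\le\nu^2.$$

**Remark 4.1.** Here $\zeta$ measures heterogeneity and $\nu$ measures the common prediction error. The residuals may vary arbitrarily fast.

When the Hessians do not depend on the state, the protocol of [1] has the form (16) once its estimator has converged. In the notation of [1], one may take $\nu=0$, $\zeta=\sqrt N(\gamma_4L_3+L_5/h_d)$, $k=\gamma_4L_1-L_4/h_d$ and $\kappa k=\gamma_4L_2+L_4/h_d$.

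Our noise model differs from that of [1], which allows bounded state-dependent diffusion coefficients driven by one shared Brownian motion. A lower bound requires a specified noise, and we use the standard model of [6], [7].

The statistical linearization of the network consists of numbers $\ell_{ij}>0$, one per edge, such that

$$\hat w_{ij}=a_{ij}\,\mathbb E\phi'(\ell_{ij}Z),\qquad M=kI+L_{\hat w},\qquad\ell_{ij}^2=\frac{\sigma^2}2\big[(M^{-1})_{ii}+(M^{-1})_{jj}-2(M^{-1})_{ij}\big]. \tag{17}$$

By Lemma 3.1 it exists, is unique, and is found by convex minimization. Let $\mathcal X=\{m\in(\mathbb R^n)^N:\sum_im_i=0\}$, and define $\hat\varrho(\zeta)$ as the largest $\|m\|$, $m\in\mathcal X$, for which

$$k\|m\|^2+\sum_{\{i,j\}}\sum_{l=1}^na_{ij}\,g\big(\ell_{ij}+|m_{il}-m_{jl}|\big)(m_{il}-m_{jl})^2\le\zeta\|m\|. \tag{18}$$

We call the network *homogeneous* if $h_i(t,x)=k(x-x_t^*)-\dot x_t^*$ for all $i$. This corresponds to identical isotropic quadratic costs with exact prediction. Let $s_{ij}$ be the stationary standard deviation of a coordinate of $x_i-x_j$ in that case.

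**Theorem 4.1.** Fix $\mathcal G$, $\phi$, $\gamma$, $\sigma$ and the constants in Assumption 4.1. Let $\mathcal E$ be the supremum of
$$\limsup_{t\to\infty}\sum_i\mathbb E\|x_i(t)-x_t^*\|^2$$
over all costs and prediction terms satisfying that assumption. If $q<3$, then

$$\boxed{\ \mathcal E\ \asymp\ n\sigma^2\operatorname{tr}M^{-1}+\hat\varrho(\zeta)^2+\frac{\nu^2}{k^2}\ } \tag{19}$$

with constants depending only on $p$, $q$ and $\kappa$. For every $q$, (19) holds if $s_{ij}$ replaces $\ell_{ij}$ in the definitions of $\hat w$, $M$ and $\hat\varrho$.

*Proof.* Put $\varepsilon_i=x_i-x_t^*$. Using the same noises, define a reference system

$$dX_i=\Big[-\sum_ja_{ij}\phi(X_i-X_j)-kX_i+b_i(t)\Big]dt+\sigma\,dB_i. \tag{20}$$

The error $\varepsilon$ obeys the same equation with $h_i(t,x^*+\varepsilon_i)-h_i(t,x^*)$ in place of $kX_i$. The consensus term is the gradient of a convex function, so
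$$\frac d{dt}\|\varepsilon-X\|\le-k\|\varepsilon-X\|+(\kappa+1)k\|X\|.$$
Hence $\limsup\mathbb E\|\varepsilon\|^2\le(\kappa+2)^2\limsup\mathbb E\|X\|^2$.

Conversely, every constant forcing in (20) is realized exactly by the choice
$$r_i=0,\qquad\gamma f_i(t,x)=\tfrac k2\|x+t\bar b\|^2-\langle b_i-\bar b,x\rangle,$$
for which $x_t^*=-t\bar b$. It therefore suffices to bound (20) from above for all forcings and from below for constant ones.

Since $\phi$ is odd, the average $\bar X$ is a forced Ornstein–Uhlenbeck process. It satisfies
$$\limsup_{t\to\infty}N\,\mathbb E\|\bar X\|^2\le\frac{n\sigma^2}{2k}+\frac{\nu^2}{k^2},$$
with equality for constant $\bar b$ of maximal size.

The projection of $X$ onto $\mathcal X$ obeys a closed equation. After multiplying time by $\sigma^2/2$, it is an instance of Problem 1 on $\mathcal X$ satisfying Assumption 3.1. The forcing is $2(b_i-\bar b)/\sigma^2$. Each edge and coordinate carries the coupling $2a_{ij}\phi/\sigma^2$, and an orthonormal basis of $\mathcal X$ carries $2ky/\sigma^2$. The factor $2/\sigma^2$ cancels in the inequality defining $\varrho$.

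Use $s_{ij}$ in place of $\ell_{ij}$ for the moment. Then $\varrho$ in (12) is the quantity defined by (18). Theorem 3.1 and Lemma 2.1(2) give
$$\operatorname{tr}\Sigma\asymp n\sigma^2(\operatorname{tr}M^{-1}-1/k).$$
Apply Theorem 3.3 and add the contribution of $\bar X$. The extra term $\sigma^2/k$ in the upper bound is already present in that contribution. This proves the statement for every $q$.

For $q<3$, Theorem 3.2 gives $s_{ij}\asymp\ell_{ij}$. By (2) and (13), exchanging them changes each term by a bounded factor. ∎

**Remark 4.2.** When $\nu=0$, the costs used for the lower bound are static, and the prediction term of [1] vanishes on them. So the lower bound applies to that protocol under our noise model.

**Theorem 4.2.** Consider a homogeneous network with stationary error covariance $\Sigma_\phi$. Let $w_{ij}$ be the stationary mean of $a_{ij}\phi'(x_{i1}-x_{j1})$. Let $\Sigma_{\rm lin}$ be the stationary error covariance when the consensus term is replaced by $-\sum_jw_{ij}(x_i-x_j)$.

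1. If $q<3$, then $\Sigma_\phi\asymp\sigma^2M^{-1}\otimes I_n$.
2. For every $q$, both protocols have the same stationary power $\mathbb E\|u_i-\dot x^*\|^2$ at each agent, and $\Sigma_{\rm lin}\preceq\Sigma_\phi\preceq C\Sigma_{\rm lin}$.
3. For every $q$, the spectral gap of the nonlinear dynamics projected onto $\mathcal X$ lies between $c\Delta$ and $\Delta$, where $\Delta=k+\lambda_2[L_w]$ is the gap of the linear one.

*Proof.* Part 1 is Theorem 3.2. For part 2, integration by parts shows that both powers equal $\frac{n\sigma^2}2(k+\sum_jw_{ij})$. Since $\Sigma_{\rm lin}=\frac{\sigma^2}2(kI+L_w)^{-1}\otimes I_n$, the covariance bounds are Theorem 3.1.

For part 3, the gap equals $\sigma^2/(2C_P)$, where $C_P$ is the Poincaré constant of the stationary law on $\mathcal X$. Linear test functions and Lemma 2.3 give $\|\Sigma_\phi|_{\mathcal X}\|\le C_P\le C\|\Sigma_\phi|_{\mathcal X}\|$. Now use part 2. ∎

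For $q<3$ and $n=1$, part 1 shows that the stationary consensus error $\frac1N\sum_i\mathbb E(x_i-\bar x)^2$ is within a bounded factor of its prediction $\frac{\sigma^2}{2N}(\operatorname{tr}M^{-1}-1/k)$. The exponent $3$ cannot be raised.

**Theorem 4.3.** Let $q>3$ and $n=1$. Fix $k>0$ and a coupling (1) with $\alpha_2>0$ and $\alpha_1,\alpha_3\ge0$. Over all homogeneous networks on weighted graphs and all $\sigma>0$, the ratio of the stationary consensus error to its prediction has supremum $\infty$ and infimum $0$.

*Proof.* Until the last step, take $\phi=\mathrm{sig}^q$, $k=0$ and $\sigma^2=2$, and consider only differences of states. For a network with two marked terminals, let $z$ be the terminal difference and $\hat v$ its linearized variance. The law of $z$ is even and log-concave.

Call $R>0$ *attainable* if $z/\sqrt{\hat v}$ converges in law to $\mathcal N(0,R)$ along some sequence of networks. By (3), all moments then converge as well.

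*Step 1: some $R_0>1$ is attainable.* On a path with unit weights, the edge differences are independent copies of $Y\sim e^{-V}$. The linearization has the same $\ell$ on every edge. By the central limit theorem, $R_0=\operatorname{Var}Y/\ell^2$ is attainable.

Integration by parts gives $\mathbb E|Y|^{q+1}=1=\mathbb E|\ell Z|^{q+1}$. Under this moment constraint $Y$ is the unique entropy maximizer, so its entropy exceeds that of $\ell Z$. Gaussians maximize entropy at fixed variance. Hence $\operatorname{Var}Y>\ell^2$.

*Step 2: an amplifier.* Fix a two-terminal network $\mathsf N$ with linearized variance $\hat v$. Build $\mathsf N_m$, with terminals $o$ and $o'$, as follows.

- Join $o$ to new nodes $1,\dots,m$ by $m$ copies of $\mathsf N$.
- Join $o'$ to new nodes $1',\dots,m'$ by $m$ further copies.
- Join every $i$ to every $j'$ by a cross edge of weight $A/m^2$.

Write $\xi_i=x_i-x_o$, $\eta_j=x_{j'}-x_{o'}$ and $z=x_o-x_{o'}$. The density of $z$ is proportional to
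$$\mathbb E\exp\Big(-\frac A{m^2}\sum_{i,j}V(z+\xi_i-\eta_j)\Big),$$
where, in this expectation, the $\xi_i$ and $\eta_j$ are independent with the terminal law of $\mathsf N$.

As $m\to\infty$, the law of large numbers gives the pointwise limit $\exp(-A\,\mathbb EV(z+\xi-\eta))$. All these functions are even and log-concave, so they are eventually dominated by one decaying exponential, and the laws converge. If next $A\to\infty$, Laplace's method shows that $\sqrt A\,z$ becomes Gaussian. We can therefore choose $A=A_m\to\infty$, with $A_m/m\to0$, so slowly that

$$\sqrt{A_m}\,z\ \Rightarrow\ \mathcal N\big(0,\,1/\mathbb E\phi'(\xi-\eta)\big). \tag{21}$$

*Step 3: its linearization.* Add a linear edge of weight $t\ge0$ between the terminals of $\mathsf N$ and linearize. Let $G(t)$ be the effective conductance between the terminals formed by the resulting weights on $\mathsf N$, without the added edge. By Lemma 3.1, $G$ is continuous and $G(0)=1/\hat v$.

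In $\mathsf N_m$, try these weights on every copy and the weight $A\omega/m^2$ on every cross edge. Eliminating interior nodes leaves the Gaussian precision form
$$G\sum_i\xi_i^2+G\sum_j\eta_j^2+A\omega(z+\bar\xi-\bar\eta)^2+\frac{A\omega}m\Big[\sum_i(\xi_i-\bar\xi)^2+\sum_j(\eta_j-\bar\eta)^2\Big].$$
With $D=(1-1/m)/(G+A\omega/m)$, it gives
$$\operatorname{Var}\xi_i=D+\frac1{mG},\qquad\operatorname{Var}(z+\xi_i-\eta_j)=2D+\frac1{A\omega},\qquad\operatorname{Var}z=\frac1{A\omega}+\frac2{mG}.$$
Each copy meets the rest of the graph only at its terminals. So the trial weights solve (11) provided

$$t=\Big(D+\frac1{mG}\Big)^{-1}-G,\qquad\omega=\mathbb E\phi'\Big(\sqrt{2D+1/(A\omega)}\,Z\Big). \tag{22}$$

Put $\omega_0=\mathbb E\phi'(\sqrt{2\hat v}\,Z)$. The first right-hand side in (22) is nonnegative. On the rectangle $[0,t_0]\times[\omega_0/2,2\omega_0]$, the two right-hand sides converge uniformly to $0$ and $\mathbb E\phi'(\sqrt{2/G(t)}\,Z)$.

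For small $t_0$ and large $m$ they thus map the rectangle into itself. Brouwer's theorem gives solutions of (22), and these satisfy $t\to0$ and $\omega\to\omega_0$. By uniqueness they are the linearization of $\mathsf N_m$. Its terminal variance $\hat v_m$ therefore satisfies $A_m\hat v_m\to1/\omega_0$.

*Step 4: iteration.* Together with (21), this shows that
$$\frac{\mathbb E|\sqrt{2\hat v}\,Z|^{q-1}}{\mathbb E|\xi-\eta|^{q-1}}$$
is attainable. If $\mathsf N$ runs through a sequence attaining $R$, this number tends to $R^{-(q-1)/2}$. By a diagonal argument, the limit is attainable too. Since $(q-1)/2>1$, iterating from $R_0>1$ produces arbitrarily large and arbitrarily small attainable values.

*Step 5: the consensus error.* Put $L$ copies of a network in series. Differences in distinct copies are independent, in the true law and in the linearization. The consensus error equals $\frac1{2N^2}\sum_{i,j}\mathbb E(x_i-x_j)^2$. As $L\to\infty$ it is therefore $\frac L6\operatorname{Var}z+O(1)$, while its prediction is $\frac L6\hat v+O(1)$. Their ratio can thus be made arbitrarily large or small.

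Finally, fix such a graph and restore (1) and $k$. Rescale the states by $\vartheta$, where $\alpha_2\vartheta^{q+1}=\sigma^2/2$. As $\sigma\to\infty$, the coefficients of all terms other than $\mathrm{sig}^q$ tend to zero. By dominated convergence and Lemma 3.1, the ratio tends to the one just computed. ∎

## V. Examples

We take $n=1$ and unit weights throughout.

**Example 5.1 (Complete graph).** Let $\phi=\mathrm{sig}^p$ with $0<p<1$. By symmetry, all $\ell_{ij}$ equal one number $\ell$, and (17) gives
$$(k+N\ell^{p-1})\ell^2\asymp\sigma^2.$$
For $m\in\mathcal X$ with $\|m\|=r$, the double sum in (18) is at least $N(\ell+2r)^{p-1}r^2$. A vector supported on two nodes attains this order. Hence
$$\mathcal E\asymp\frac{\sigma^2}k+N\ell^2+r^2+\frac{\nu^2}{k^2},\qquad\text{where }\big(k+N(\ell+r)^{p-1}\big)r=\zeta.$$
When $k$ is negligible in these equations, $\ell\asymp(\sigma^2/N)^{1/(1+p)}$ and
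$$r\asymp(\zeta/N)^{1/p}+\ell^{1-p}\zeta/N.$$
The second term is created by the noise. It makes $r$ linear in small heterogeneity.

**Example 5.2 (Ring).** Let $q<3$ and let the network be homogeneous. Again all $\ell_{ij}$ equal one number $\ell$, now with $(k+g(\ell))\ell^2\asymp\sigma^2$. By Theorems 3.2 and 4.2, the consensus error and the spectral gap have the orders
$$\frac{\sigma^2}N\sum_{j=1}^{N-1}\frac1{k+g(\ell)j^2/N^2}\qquad\text{and}\qquad k+\frac{g(\ell)}{N^2}.$$
For every fixed $\sigma>0$, the fixed-time protocol thus scales with $N$ as a linear protocol does.

**Example 5.3 (The heterogeneity term is needed).** Take two agents with $f_{1,2}(x)=(x\mp1)^2/2$ and no noise, both starting at $x^*=0$. The bound stated in [1, Thm. 4.3] is then zero, because it contains no term for static heterogeneity. The agents, however, converge to $\pm y$, where $\phi(2y)+\gamma y=\gamma$, so $y>0$. That bound therefore needs an additional term. In (19) this role is played by $\hat\varrho(\zeta)^2$.

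## VI. Conclusion

For symmetric weights, independent noises of equal intensity and strongly monotone Lipschitz local feedback, we have determined the worst-case tracking error of the protocols (16) up to a factor independent of the network. For $q<3$ it can be computed from statistical linearization. For $q>3$ that method can be arbitrarily wrong about the consensus error, although an equivalent linear network still exists.

Three cases are not covered: the accuracy of statistical linearization at $q=3$, the discontinuous coupling $p=0$, and systems with non-reversible dynamics, such as those with unequal noise intensities or without detail balance.
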